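# Weighted NetKAT via Continuations

Claude

*Autonomous unpublished manuscript*

### A Short Proof of the Compilation and Decidability Theorems

**Abstract.** Suárez Acevedo et al. proved that every weighted NetKAT policy over an ω-continuous semiring is equivalent to a finite weighted NetKAT automaton, which can be computed when the semiring is computable. For computable semirings they deduced that $r$-safety is decidable if addition is the join, and that $r$-reachability is decidable if addition is the maximum and $1$ is the greatest weight. We give a short, self-contained proof of these results for the full language, including witnesses. We read policies as matrices indexed by histories and split each policy at its first $\mathsf{dup}$, as in the partial-derivative construction for unweighted NetKAT. The proof needs no reduced syntax, language model, or Thompson construction. A policy with $k$ occurrences of $\mathsf{dup}$ yields an automaton with at most $k+1$ states.

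## 1 Introduction

NetKAT [3] describes a network by a program that tests, rewrites, and logs packets. Its verification algorithms rest on a translation of such programs into finite automata [7, 14].

Weighted NetKAT (wNetKAT), due to Suárez Acevedo, Ferreira, Batz, Bøving, Foster, and Silva [15], adds weights from a semiring to express quantities such as latency and reliability. Their main theorem says that, over a computable semiring, the semantics of a policy can be computed by compiling it to a finite *wNetKAT automaton*. Under further conditions on the semiring, they derive procedures that decide whether every trace has weight at most $r$ ($r$-safety) and whether some trace has weight at least $r$ ($r$-reachability).

Their proof passes through several intermediate models. Policies are rewritten into a reduced syntax and interpreted as weighted languages of guarded strings, and this interpretation is shown to agree with the denotational semantics. A Thompson construction with built-in ε-elimination is then shown to agree with the language model, by a proof that is deferred to a Lean development. The decision procedures use two further semantics of automata, one by packet configurations and one by runs.

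We show that one can work directly with the denotational semantics. A policy denotes a matrix indexed by histories. Every primitive except $\mathsf{dup}$ acts only on the current packet, so it is described by a finite matrix. If we treat these finite matrices as coefficients, a policy becomes a regular expression in the single letter $\mathsf{dup}$. The classical method of partial derivatives [4, 13, 14] then gives a finite system of linear equations, and the coefficients of that system are the automaton. The only law of iteration needed is denesting.

Our contributions are as follows.

- We prove the equivalence of policies and automata for every ω-continuous semiring, and computability of the semantics for every computable one [15, Corollary 1 and Theorem 1]. The argument is a short induction on the policy followed by a short induction on the trace (Section 4).
- We derive the decidability of $r$-safety and $r$-reachability under the original hypotheses [15, Theorems 2 and 3], without further semantics for automata. Witnesses against safety no longer require the order to be total (Section 5).

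The complete proofs are in Appendices A–C. They import only the rules for rearranging countable sums, stated in Section 3.1. Appendix D, on which nothing else depends, shows that the same argument verifies the particular automaton built in [15].

## 2 Compiling a Loop by Example

Let $a$ and $b$ be $\mathsf{dup}$-free policies, where $a$ is an unlogged step inside a switch and $b$ is a hop along a link. Consider
$$p\triangleq(a\oplus b;\mathsf{dup})^* .$$
Write $A$, $B$, and $D$ for the matrices of $a$, $b$, and $\mathsf{dup}$. An execution of $p$ runs $a$ some number of times. It then either stops, or takes a hop, logs the packet, and starts again:
$$⟦p⟧=(A+BD)^*=A^*+(A^*B)\,D\,⟦p⟧ .$$
This equation describes an automaton with one state. From the current packet $\alpha$, it stops with packet $\beta$ at weight $A^*(\alpha,\beta)$, or it logs $\beta$ and loops at weight $(A^*B)(\alpha,\beta)$. The infinitely many unlogged executions are all absorbed into the star of one finite matrix.

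In general, what remains to be done after a $\mathsf{dup}$ depends only on which occurrence of $\mathsf{dup}$ was executed. We therefore need one equation for the policy and one for each occurrence.

## 3 wNetKAT: Policies as Matrices

### 3.1 Weights and Matrices

Throughout, $(S,+,\cdot,0,1,\preceq)$ is an *ω-continuous semiring*. This is a semiring with a partial order in which $0$ is least, ascending sequences have suprema, and both operations are monotone and preserve these suprema in each argument. Multiplication need not be commutative, and addition need not be idempotent.

A countable sum is the supremum of its partial sums, so it bounds each of its terms. We use the following standard rules [6, 8]: a countable sum is independent of the enumeration, it may be regrouped along any partition of its index set, and multiplication on either side distributes over it.

The semiring is *computable* if $S$ is a computable set, $\preceq$ is decidable, and $+$, $\cdot$, and $s^*\triangleq\sum_{n\ge0}s^n$ are computable. We write $[\varphi]$ for $1$ if $\varphi$ holds and $0$ otherwise.

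By the rules above, multiplication of $S$-matrices with countable index sets is associative and distributes over countable sums. For a square matrix $A$, put $A^*\triangleq\sum_{n\ge0}A^n$, where $A^0=I$. The next lemma is classical [5, 9], and Appendix A proves it in a few lines.

**Lemma 1 (Matrix Star).**

1. *For square matrices $A,B$ with the same countable index set,*
$$(A+B)^*=(A^*B)^*A^*=A^*+A^*B\,(A+B)^* .$$
2. *If $S$ is computable, then the star of a finite square matrix is computable.*

### 3.2 Syntax and Semantics

A *packet* assigns one of finitely many values to each of finitely many fields. The finite set of packets is $\mathsf{Pk}$. A *history* $\alpha::\ell$ consists of a packet $\alpha$, its *head*, and a possibly empty list of packets $\ell$, its *tail*. The countable set of histories is $\mathsf H$. *Policies* are generated by
$$p,q::=t\mid f\leftarrow v\mid\mathsf{dup}\mid r\odot p\mid p\oplus q\mid p;q\mid p^* ,$$
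where $r\in S$ and the *filter* $t$ is a Boolean combination of tests $f=v$. The filter $\mathsf{true}$ is also written $\mathsf{skip}$.

**Definition 1 (Local Matrices).** The *local matrix* with *block* $A\in S^{\mathsf{Pk}\times\mathsf{Pk}}$ is the $\mathsf H\times\mathsf H$ matrix whose entry at $(\alpha::\ell,\ \beta::\ell')$ is $[\ell=\ell']\,A(\alpha,\beta)$. We denote it by $A$ as well.

A local matrix is block diagonal, with one copy of its block for each tail. Hence **sums, products, and stars of local matrices are local, and are obtained by the same operations on their finite blocks.**

A policy $p$ denotes an $\mathsf H\times\mathsf H$ matrix $⟦p⟧$. The matrices $⟦t⟧$ and $⟦f\leftarrow v⟧$ are local, with block entries $[\alpha=\beta\text{ and }\alpha\text{ satisfies }t]$ and $[\beta=\alpha[f:=v]]$, respectively. The matrix $D\triangleq⟦\mathsf{dup}⟧$ is given by $D(\alpha::\ell,\ h)=[h=\alpha::\alpha::\ell]$. Finally,
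$$⟦r\odot p⟧=(rI)⟦p⟧,\qquad ⟦p\oplus q⟧=⟦p⟧+⟦q⟧,\qquad ⟦p;q⟧=⟦p⟧⟦q⟧,\qquad ⟦p^*⟧=⟦p⟧^* .\tag{1}$$
Note that $rI$ is local. This is the semantics of [15, Figure 6] in matrix notation: their $⟦p⟧(h)(h')$ is our $⟦p⟧(h,h')$, and their monadic bind is the matrix product.

A policy can only extend the tail:
$$⟦p⟧(\alpha::\ell,\ \beta::\ell')=0\quad\text{unless $\ell$ is a suffix of $\ell'$.}\tag{2}$$
Indeed, local matrices and $D$ have this property, and products and countable sums preserve it.

A *trace* is a sequence of packets $\pi_0\dots\pi_n$ with $n\ge1$. Its *weight* under $p$ is
$$w_p(\pi_0\dots\pi_n)\triangleq⟦p⟧(\pi_0::\langle\rangle,\ \pi_n::\dots::\pi_1::\langle\rangle).$$
Thus a trace is the same thing as an input packet together with an output history. In [15] it is written as the guarded string $\pi_0\,\pi_1\,\mathsf{dup}\cdots\mathsf{dup}\,\pi_n$.

## 4 wNetKAT Automata

We use the automaton model of [15] unchanged.

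**Definition 2 (wNetKAT Automaton).** An automaton $\mathcal A=(Q,\iota,\delta,\lambda)$ consists of a finite set $Q$, a row vector $\iota\in S^Q$, and, for all packets $\alpha,\beta$, a matrix $\delta_{\alpha\beta}\in S^{Q\times Q}$ and a column vector $\lambda_{\alpha\beta}\in S^Q$. It assigns to a trace the weight
$$⟦\mathcal A⟧(\pi_0\dots\pi_n)\triangleq\iota\,\delta_{\pi_0\pi_1}\cdots\delta_{\pi_{n-2}\pi_{n-1}}\,\lambda_{\pi_{n-1}\pi_n}.$$
For $n=1$ this is $\iota\,\lambda_{\pi_0\pi_1}$.

### 4.1 From Policies to Continuations

For a set $X$ of policies, let $X;q\triangleq\{x;q\mid x\in X\}$. The *continuations* of a policy are the policies that may remain to be run just after a $\mathsf{dup}$:
$$
\begin{aligned}
C(t)=C(f\leftarrow v)&\triangleq\varnothing, & C(\mathsf{dup})&\triangleq\{\mathsf{skip}\},\\
C(r\odot p)&\triangleq C(p), & C(p\oplus q)&\triangleq C(p)\cup C(q),\\
C(p;q)&\triangleq (C(p);q)\cup C(q), & C(p^*)&\triangleq C(p);p^* .
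\end{aligned}
$$
By these clauses, $|C(p)|$ is at most the number of occurrences of $\mathsf{dup}$ in $p$.

**Definition 3 (Expansion).** A policy $u$ *expands over* a finite set $X$ of policies if there are local matrices $E$ and $B_x$ such that
$$⟦u⟧=E+\sum_{x\in X}B_x\,D\,⟦x⟧ .\tag{3}$$

Here $E$ accounts for the executions that log nothing. The term for $x$ accounts for those that continue as $x$ after their first $\mathsf{dup}$.

**Lemma 2 (Expansion over Continuations).** *For every policy $p$, each member of $\{p\}\cup C(p)$ expands over $C(p)$. If $S$ is computable, the blocks of the coefficients can be computed from $p$.*

Sequencing substitutes one expansion into another, and iteration is the calculation of Section 2. The proof is in Appendix B.1.

### 4.2 Computing the Semantics

Let $Q\triangleq\{p\}\cup C(p)$. Lemma 2, padded with zero coefficients, gives one equation for each $q\in Q$:
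$$⟦q⟧=E_q+\sum_{q'\in Q}B_{qq'}\,D\,⟦q'⟧ .\tag{4}$$
The automaton $\mathcal A_p$ has state set $Q$ and simply lists these coefficients:
$$\iota(q)\triangleq[q=p],\qquad\delta_{\alpha\beta}(q,q')\triangleq B_{qq'}(\alpha,\beta),\qquad\lambda_{\alpha\beta}(q)\triangleq E_q(\alpha,\beta).$$

**Theorem 1 (Compilation and Computable Semantics).** *Let $S$ be an ω-continuous semiring, and let $p$ be a policy with $k$ occurrences of $\mathsf{dup}$. Then $\mathcal A_p$ has at most $k+1$ states, and*
$$⟦\mathcal A_p⟧=w_p .$$
*If $S$ is computable, then $\mathcal A_p$ can be computed from $p$, and every entry $⟦p⟧(h,h')$ can be computed from $\mathcal A_p$.*

The reason is that a logged packet is never altered. The output history therefore determines the packet at the first $\mathsf{dup}$, and each use of (4) is one transition of the automaton. The proof is in Appendix B.2.

## 5 Decision Procedures for wNetKAT

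Let $r\in S$. A policy $p$ is *$r$-safe* if $w_p(\tau)\preceq r$ for every trace $\tau$. It is *$r$-reachable* if $w_p(\tau)\succeq r$ for some trace $\tau$.

### 5.1 Deciding $r$-safety

**Theorem 2 (Decidability of $r$-safety).** *Let $S$ be computable, and suppose that for all $s_1,s_2,s_3\in S$,*
$$s_1+s_2\preceq s_3\iff s_1\preceq s_3\text{ and }s_2\preceq s_3 .$$
*Given $p$ and $r$, one can decide whether $p$ is $r$-safe. If it is not, one can compute a trace $\tau$ with $w_p(\tau)\not\preceq r$.*

The hypothesis says that addition is the join. As in [15], it therefore suffices to compare $r$ with the total weight of all traces. This total does not depend on what is logged, so it can be computed without an automaton. Let $\overline p$ be the $\mathsf{Pk}\times\mathsf{Pk}$ matrix obtained by evaluating $p$ according to (1), with each local matrix replaced by its block and $D$ replaced by $I$.

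**Lemma 3 (Erasing $\mathsf{dup}$).** *For every policy $p$, we have $\sum_\tau w_p(\tau)=\sum_{\alpha,\beta\in\mathsf{Pk}}\overline p(\alpha,\beta)$.*

Both statements are proved in Appendix C.1.

### 5.2 Deciding $r$-reachability

**Theorem 3 (Decidability of $r$-reachability).** *Let $S$ be computable, and suppose that for all $s_1,s_2,s_3\in S$ we have $s_1\succeq s_1\cdot s_2$ and*
$$s_1+s_2\succeq s_3\iff s_1\succeq s_3\text{ or }s_2\succeq s_3 .$$
*Given $p$ and $r$, one can decide whether $p$ is $r$-reachable. If it is, one can compute a trace $\pi_0\dots\pi_n$ of weight $\succeq r$ with $n\le(k+1)|\mathsf{Pk}|$, where $k$ is the number of occurrences of $\mathsf{dup}$ in $p$.*

Under these hypotheses a finite sum is attained by one of its terms, and deleting factors cannot decrease a product. A shortest witness therefore repeats no pair of a state and a packet. The proof is in Appendix C.2.

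## 6 Related Work

The language, the automaton model, and the three theorems are due to Suárez Acevedo et al. [15]. Our statements add only the explicit bounds and the removal of totality from Theorem 2. We keep two ideas from their decision procedures, which build on Almagor, Boker, and Kupferman [2]: reducing safety to the total weight, and removing cycles for reachability. Our simplification lies in the passage from policies to automata and to total weights.

The method of Lemma 2 is old. The recursion defining $C(p)$ goes back to Mirkin [13] and to Antimirov's partial derivatives [4]. Lombardy and Sakarovitch developed it for weighted rational expressions [10], including a version by direct induction on the expression [11]. For unweighted NetKAT, Foster et al. [7] introduced automata and derivatives with packet-indexed matrices.

The closest predecessor is the compiler of Smolka et al. [14, Lemma 1 and Theorem 2]. It splits an unweighted policy into a local part and continuations, justifies this by denesting, and uses one state per $\mathsf{dup}$ plus an initial state. Our automaton is its weighted counterpart. The authors of [15] turn to a Thompson construction because weighted Brzozowski derivatives need not give a finite automaton. Continuations avoid this obstacle, since accumulated weights stay in the coefficients and never enter the states. Our contribution is to observe that this argument runs directly on the history matrices, over any ω-continuous semiring, and makes the intermediate models of [15] unnecessary.

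Several later papers build on wNetKAT. Lu et al. [12] give symbolic algorithms for the $\mathsf{dup}$-free fragment. They also compute stars by denesting, and they recover path information through trace-carrying semirings. Xu, Kincaid, and Walker [16] develop automata-based algorithms for a parametric extension, including queries on total weight. Ahrens et al. [1] encode wNetKAT in a weighted programming language and remark that $\mathsf{dup}$ may be replaced by the neutral weight for scalar safety and reachability properties. Lemma 3 is a precise form of that remark for total weights.

## 7 Conclusion

A wNetKAT policy and its continuations satisfy a finite linear system with local coefficients, and that system is a wNetKAT automaton. Over a computable semiring this gives the computability of the semantics. Under the hypotheses of Theorems 2 and 3, safety then reduces to evaluating the policy on finite matrices, and reachability reduces to a bounded search.

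## A Preliminaries

*Proof of Lemma 1.* For the first claim, $(A+B)^*$ is the sum of all words in $A$ and $B$, each taken once. A word with $m$ letters $B$ is uniquely of the form $A^{n_1}B\cdots A^{n_m}B\,A^{n_{m+1}}$, so these words sum to $(A^*B)^mA^*$. Summing over $m$ gives the first equality. Separating the term $m=0$ gives the second.

For the second claim, start from the zero matrix, whose star is $I$, and add the columns of the given matrix one at a time. Suppose that $A^*$ is known and that $B$ vanishes outside column $j$. Then $N\triangleq A^*B$ also vanishes outside column $j$, and $N^{m+1}(i,i')=N(i,i')\,N(j,j)^m$. Hence
$$N^*(i,i')=[i=i']+N(i,i')\,N(j,j)^*$$
is computable, and so is $(A+B)^*=N^*A^*$. ∎

## B wNetKAT Automata

### B.1 Proof of Expansion over Continuations

*Proof of Lemma 2.* An expansion over a set is also an expansion over any larger finite set, with the new coefficients zero. We also have the following rule.

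> (†) If $u$ expands over $X$ and $z$ expands over $Y$, then $u;z$ expands over $(X;z)\cup Y$.

Indeed, multiplying (3) on the right by $⟦z⟧$ gives
$$⟦u;z⟧=E\,⟦z⟧+\sum_{x\in X}B_x\,D\,⟦x;z⟧ .$$
Substitute the expansion of $z$ into the first term and collect coefficients. These are sums of products of local matrices, and so are local.

We now argue by induction on the policy.

*Primitives.* Filters, including $\mathsf{skip}$, and modifications denote local matrices, so they expand over $\varnothing$. Moreover, $⟦\mathsf{dup}⟧=0+I\,D\,⟦\mathsf{skip}⟧$.

*Cases $r\odot p$ and $p\oplus q$.* Multiply the expansion of $p$ on the left by $rI$, or add the expansions of $p$ and $q$. The continuations keep their expansions.

*Case $p;q$.* Apply (†) with $z=q$ to each $u\in\{p\}\cup C(p)$. The members of $C(q)$ keep their expansions.

*Case $p^*$.* Write the expansion of $p$ as $⟦p⟧=E+B$, where $B=\sum_{x\in C(p)}B_x\,D\,⟦x⟧$. By Lemma 1(1),
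$$⟦p^*⟧=E^*+E^*B\,⟦p^*⟧=E^*+\sum_{x\in C(p)}(E^*B_x)\,D\,⟦x;p^*⟧ .$$
Since $E^*$ is local, $p^*$ expands over $C(p);p^*=C(p^*)$. Now (†) with $z=p^*$ shows that $u;p^*$ expands over $C(p^*)$ for each $u\in C(p)$.

Every coefficient was obtained from explicit blocks by finitely many sums, products, and stars. If $S$ is computable, Lemma 1(2) makes these steps effective. ∎

### B.2 Proof of Compilation and Computable Semantics

*Proof of Theorem 1.* We have $|Q|\le1+|C(p)|\le k+1$. We show by induction on $n\ge1$ that, for all $q\in Q$, all packets $\pi_0,\dots,\pi_n$, and all lists $\ell$,
$$⟦q⟧(\pi_0::\ell,\ \pi_n::\dots::\pi_1::\ell)=\big(\delta_{\pi_0\pi_1}\cdots\delta_{\pi_{n-2}\pi_{n-1}}\lambda_{\pi_{n-1}\pi_n}\big)(q).\tag{5}$$
Put $h=\pi_n::\dots::\pi_1::\ell$. The entry of (4) at $(\pi_0::\ell,\ h)$ reads
$$⟦q⟧(\pi_0::\ell,\ h)=[n=1]\,\lambda_{\pi_0\pi_1}(q)+\sum_{q'\in Q}\ \sum_{\beta\in\mathsf{Pk}}\delta_{\pi_0\beta}(q,q')\cdot⟦q'⟧(\beta::\beta::\ell,\ h).$$
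By (2), the last factor vanishes unless $\beta::\ell$ is a suffix of the tail of $h$, that is, unless $n\ge2$ and $\beta=\pi_1$. For $n=1$ this proves (5). For $n\ge2$ we are left with
$$\sum_{q'\in Q}\delta_{\pi_0\pi_1}(q,q')\cdot⟦q'⟧(\pi_1::\pi_1::\ell,\ h).$$
The induction hypothesis for the packets $\pi_1,\dots,\pi_n$ and the list $\pi_1::\ell$ now gives (5).

Taking $q=p$ and $\ell=\langle\rangle$ yields $w_p=⟦\mathcal A_p⟧$. If $S$ is computable, Lemma 2 computes $\mathcal A_p$. Formula (5) then computes every entry of $⟦p⟧$ whose input tail is a suffix of its output tail. All other entries are $0$ by (2). ∎

## C Decision Procedures for wNetKAT

### C.1 Proof of Decidability of $r$-safety

*Proof of Lemma 3.* Let $P$ be the $\mathsf H\times\mathsf{Pk}$ matrix that forgets the tail, so $P(\alpha::\ell,\ \beta)=[\alpha=\beta]$. The relation $MP=PN$ holds when $M$ is local with block $N$, and also when $M=D$ and $N=I$. It is preserved by products and countable sums of such pairs $(M,N)$, and hence by stars. Therefore $⟦p⟧P=P\,\overline p$.

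Sum the entries of both sides over the rows $\alpha::\langle\rangle$, for $\alpha\in\mathsf{Pk}$, and over all columns. Each row of $P$ has a single nonzero entry, equal to $1$. So the left side gives $\sum_\tau w_p(\tau)$ and the right side gives $\sum_{\alpha,\beta}\overline p(\alpha,\beta)$. ∎

*Proof of Theorem 2.* By the hypothesis, a finite sum is $\preceq r$ exactly when all its terms are. The same holds for a countable sum, since it is the supremum of its partial sums. By Lemma 3,
$$p\text{ is $r$-safe}\iff\sum_{\alpha,\beta\in\mathsf{Pk}}\overline p(\alpha,\beta)\preceq r .$$
The right side is decidable, because $\overline p$ is computable by Lemma 1(2).

If it fails, some trace has weight $\not\preceq r$. We find one by enumerating the traces and computing their weights with Theorem 1. ∎

### C.2 Proof of Decidability of $r$-reachability

*Proof of Theorem 3.* Setting $s_1=1$ in the first hypothesis shows that every weight is $\preceq1$.

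Suppose that $p$ is $r$-reachable, and let $\pi_0\dots\pi_n$ be a shortest trace of weight $\succeq r$. By Theorem 1, its weight is the finite, nonempty sum over $q_0,\dots,q_{n-1}\in Q$ of the terms
$$\iota(q_0)\,\delta_{\pi_0\pi_1}(q_0,q_1)\cdots\delta_{\pi_{n-2}\pi_{n-1}}(q_{n-2},q_{n-1})\,\lambda_{\pi_{n-1}\pi_n}(q_{n-1}).$$
By the second hypothesis, one of these terms is $\succeq r$. Fix such a term.

Suppose that $(q_i,\pi_i)=(q_j,\pi_j)$ for some $0\le i<j\le n-1$. Delete the $j-i$ transition factors that lead from position $i$ to position $j$. Their product is $\preceq1$, so by monotonicity the remaining product is still $\succeq r$. It is a term in the weight of the shorter trace $\pi_0\dots\pi_i\,\pi_{j+1}\dots\pi_n$. That trace therefore has weight $\succeq r$, contradicting minimality.

The $n$ pairs $(q_i,\pi_i)$ are thus distinct, and $n\le(k+1)|\mathsf{Pk}|$. To decide reachability and find a witness, compute the weights of the finitely many traces within this bound by Theorem 1, and compare each with $r$. ∎

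## D The Thompson Automaton

This appendix is for readers who want the equivalence in Theorem 1 for the specific automaton of [15, Table 1].

The induction in Appendix B.2 uses only (2) and (4). For any automaton, regard $\iota$, $\delta$, and $\lambda$ as state-indexed arrays of local matrices, with blocks $\iota(q)I$, $(\delta_{\alpha\beta}(q,q'))_{\alpha,\beta}$, and $(\lambda_{\alpha\beta}(q))_{\alpha,\beta}$. The same induction shows that the automaton recognizes $w_p$ whenever some column $\mathbf x$ of denotations of policies satisfies
$$\mathbf x=\lambda+\delta\,D\,\mathbf x\qquad\text{and}\qquad⟦p⟧=\iota\,\mathbf x ,\tag{6}$$
where $D$ multiplies each entry of $\mathbf x$.

The construction in [15] first rewrites filters and modifications using complete tests and assignments. This preserves their blocks and hence $⟦p⟧$. We then find $\mathbf x$ by induction along their table, with subscripts $1$ and $2$ marking the data of the subpolicies.

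For a complete test or assignment, take its own denotation. For $\mathsf{dup}$, take $(D,I)$. For weighting and choice, take $\mathbf x_1$ and $(\mathbf x_1,\mathbf x_2)$, respectively. In these cases (6) is immediate.

For $p_1;p_2$, take $(\mathbf y,\mathbf x_2)$ with $\mathbf y=\mathbf x_1⟦p_2⟧$. The initial vector is $(\iota_1,0)$, and the substitution in (†) gives
$$\mathbf y=\lambda_1\iota_2\lambda_2+\delta_1D\,\mathbf y+\lambda_1\iota_2\delta_2\,D\,\mathbf x_2 .$$

For $p_1^*$, take $(\mathbf y,⟦p_1^*⟧)$ with $\mathbf y=\mathbf x_1⟦p_1^*⟧$. The initial vector is $(0,1)$. With $F=(\iota_1\lambda_1)^*$, Lemma 1(1) and the same substitution give
$$⟦p_1^*⟧=F+F\iota_1\delta_1\,D\,\mathbf y,\qquad\mathbf y=\lambda_1F+(\delta_1+\lambda_1F\iota_1\delta_1)\,D\,\mathbf y .$$

These coefficients are the entries of the table, up to one apparent misprint in the arXiv version. There, the transition out of the new state for iteration ends in the factor $\lambda^{p_1}$. Both the dimensions and the equation above require $\delta^{p_1}$.
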